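# First-Order Exactness of a Data-Driven Gain Test for SISO LPV Systems with One Slow Parameter and a Regular Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verhoek et al. bound the finite-horizon $\ell_2$-gain of a linear parameter-varying (LPV) system from data with a vertex test, which they simplify by taking its Finsler multiplier constant. We ask whether this test assigns the correct cost to a small bound $\delta$ on the scheduling increments. We consider noise-free, persistently exciting data from frozen-stable single-input single-output (SISO) systems with shifted-affine dependence on one parameter. The frozen gain $\gamma_0$ must be attained at a single nondegenerate peak, whose frequency is an irrational multiple of $\pi$ if the peak parameter is interior. We prove that the true gain is $\gamma_0(1+\kappa\delta+o(\delta))$, determine $\kappa$, and show that the supremum of the test over all horizons has the same expansion. Under an explicit condition, both equal $\gamma_0$ for all small $\delta$. In contrast, quadratic storage functions with arbitrary dependence on the current parameter can overestimate $\kappa$ by an arbitrarily large factor.

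## I. Introduction

Dissipativity over a finite horizon can be checked on one measured trajectory. Romer et al. [2] reduced this check to a definiteness condition for time-invariant systems. Verhoek, Berberich, Haesaert, Allgöwer and Tóth [1] extended it to LPV systems with shifted-affine scheduling dependence. Their convex hull test imposes a linear matrix inequality (LMI) at every vertex of the polytope of admissible scheduling sequences. It accommodates rate bounds, and their computations use a constant multiplier to save effort. They note that this choice may be conservative, and compare the results with model-based analysis.

In this paper, we ask which of the two analyses measures the effect of a rate bound correctly. To decide this, we need the true effect of a small rate bound, including its constant.

It is classical that frozen stability and performance persist approximately under slow variation [3]–[7]. For a given rate bound, parameter-dependent quadratic storage functions give upper bounds on the gain [8], and periodic scheduling gives lower bounds [9]. Exact scaling tests are known for one constant real parameter [10] and for arbitrarily slow dynamic perturbations [11]. To our knowledge, this literature neither determines the derivative of the gain with respect to the rate bound nor identifies a relaxation that attains it.

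For SISO systems with one parameter that satisfy Assumption 1 below, our contributions are:

- **C1:** The derivative of the gain at zero rate bound, and a condition under which slow variation costs exactly nothing;
- **C2:** A proof that the constant-multiplier test, taken over all horizons, reproduces both results;
- **C3:** Lower bounds for quadratic storage functions that depend on the current parameter, showing that their derivative can be too large by any factor. It is too large in the rate-bounded example of [1].

Section II states the problem, and Section III gives a dual description of the test. Section IV contains C1 and C2. Sections V and VI contain C3 and the examples, and Section VII concludes.

### A. Notation

The imaginary unit is $\mathrm i$, the conjugate transpose is $(\cdot)^*$, and $\otimes$ is the Kronecker product. The subscripts $\omega$ and $p$ denote partial derivatives. Positive constants $c$ and $C$ may change between lines. They never depend on $\delta$, the horizon, the signals or the dimension of the signals.

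## II. Problem setting

Consider the SISO system
$$
\sum_{j=0}^n a_j(p_{k-j})y_{k-j}=\sum_{j=0}^n b_j(p_{k-j})u_{k-j}, \tag{1}
$$
where $n\ge1$, $a_0=1$, and all $a_j,b_j$ are real affine functions. A scheduling sequence is *admissible* if it takes values in a given nondegenerate compact interval $\mathbb P$ and $|p_k-p_{k-1}|\le\delta$.

Let $\gamma_L(\delta)$ be the least $\gamma\ge0$ such that $\sum_{k=1}^L(\gamma^2u_k^2-y_k^2)\ge0$ for all trajectories with zero initial condition and admissible scheduling. The $\ell_2$-gain is $\gamma(\delta)=\sup_L\gamma_L(\delta)$.

We recall the test of [1]. Fix $\tau\ge n$ and $L>\tau$. Let $\mathcal H$ stack the depth-$L$ Hankel matrices of $u,y,pu,py$ along a noise-free trajectory of (1). Writing $\mathcal Hg=(\bar u,\bar y,\bar u^{\mathtt p},\bar y^{\mathtt p})$, define the symmetric matrix $\Pi_H$ and the matrix $F(\bar p)$ by
$$
g^\top\Pi_Hg=\gamma^2\|\bar u\|^2-\|\bar y\|^2,
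$$
$$
F(\bar p)g=\big(\bar u_{[1,\tau]},\ \bar y_{[1,\tau]},\ \{\bar u^{\mathtt p}_k-\bar p_k\bar u_k\}_{k=1}^L,\ \{\bar y^{\mathtt p}_k-\bar p_k\bar y_k\}_{k=1}^L\big).
$$

**Definition 1 (Constant-multiplier test, [1, Sec. V-B]).** The value $\gamma_L^{\rm CH}(\delta)$ is the infimum of all $\gamma>0$ for which one matrix $X$ satisfies
$$
XF(p^\nu)+F(p^\nu)^\top X^\top\preceq\Pi_H \tag{2}
$$
at every vertex $p^\nu$ of the polytope of admissible sequences of length $L$. □

For each $L$, we use data that are persistently exciting as in [1]. That is, the image of $\mathcal H$ contains $(u,y,pu,py)$ for every admissible trajectory of length $L$. Since $F$ is affine, (2) extends to the whole polytope. Evaluating it on trajectories padded with $\tau$ zeros gives $\gamma_{L-\tau}\le\gamma_L^{\rm CH}$. Hence
$$
\gamma(\delta)\le\gamma^{\rm CH}(\delta):=\sup_{L>\tau}\gamma_L^{\rm CH}(\delta). \tag{3}
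$$

Collect the coefficients of (1) in $\alpha(p),\beta(p)\in\mathbb R^{n+1}$, and put
$$
v(\omega)=(1,e^{\mathrm i\omega},\dots,e^{\mathrm in\omega})^\top,\qquad a=\alpha^\top v,\qquad b=\beta^\top v.
$$
The frozen gain is $\gamma_0=\max_{\omega,p}|b/a|$. If $a_*,b_*$ are the values at a maximizer, then
$$
h(\omega,p)=\frac12\left(\frac{|a|^2}{|a_*|^2}-\frac{|b|^2}{|b_*|^2}\right)
$$
is nonnegative and vanishes exactly at the maximizers.

**Assumption 1 (Regular peak).** For all $p\in\mathbb P$, the polynomial $\sum_j a_j(p)z^j$ has no zero in $|z|\le1$. The maximum $\gamma_0>0$ is attained at a single point $(\omega_0,p_0)\in[0,\pi]\times\mathbb P$, where one of the following holds:

- **(E)** $p_0=\min\mathbb P$, $h_p>0$ and $h_{\omega\omega}>0$;
- **(I)** $p_0$ is interior, the Hessian of $h$ is positive definite, and $\omega_0/\pi$ is irrational. □

A peak at the right endpoint reduces to (E) by replacing $p$ with $-p$. Constant scheduling shows that $\gamma(\delta)\ge\gamma_0$.

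*Problem statement.* Under Assumption 1, what are the right derivatives of $\gamma(\delta)$ and $\gamma^{\rm CH}(\delta)$ at zero, and do they agree?

## III. Dual representations

### A. Mixed scheduling

A *mixed scheduling* is a sequence of symmetric $s\times s$ matrices
$$
P_k=\sum_\nu p_k^\nu E_\nu,\qquad E_\nu\succeq0,\qquad\sum_\nu E_\nu=I_s, \tag{4}
$$
formed from finitely many admissible sequences $p^\nu$. The matrices $P_k$ need not commute. In dilation theory, such tuples form the minimal matrix convex set over the scheduling polytope [12], [13].

Substitute $P_k$ for $p_k$ in (1), with signals in $\mathbb R^s$. Let $\gamma^{\rm mix}(\delta)$ be the supremum of the resulting gains over all horizons, all $s$ and all sequences (4).

**Proposition 1 (Bound on the test).** $\gamma^{\rm CH}(\delta)\le\gamma^{\rm mix}(\delta)$.

*Proof.* We may assume that $\mathcal H$ has full column rank. Indeed, if $\mathcal H=\mathcal H'V$, a multiplier $X'$ for $\mathcal H'$ gives the multiplier $V^\top X'$ for $\mathcal H$.

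Suppose that (2) has no strict solution. Separation gives $Z_\nu\succeq0$, not all zero, with
$$
\sum_\nu F(p^\nu)Z_\nu=0,\qquad\sum_\nu\operatorname{tr}(\Pi_HZ_\nu)\le0.
$$
Write $\sum_\nu Z_\nu=\Xi\Xi^\top$, where $\Xi$ has full column rank $s$. Then $Z_\nu=\Xi E_\nu\Xi^\top$ with $E_\nu$ as in (4), and $\sum_\nu F(p^\nu)\Xi E_\nu=0$.

Read the rows of $\mathcal H\Xi$ as vectors $u_k,y_k,u_k^{\mathtt p},y_k^{\mathtt p}\in\mathbb R^s$. The last equation says that $u_k=y_k=0$ for $k\le\tau$, and that
$$
u_k^{\mathtt p}=P_ku_k,\qquad y_k^{\mathtt p}=P_ky_k.
$$
Equation (1) is linear in $(u,y,pu,py)$ with constant coefficients, and every column of $\mathcal H$ satisfies it for $k>n$. Thus $(u,y)$ solves (1) from rest under the scheduling $P$.

We have $u\ne0$, since otherwise $\mathcal H\Xi=0$. The trace inequality gives $\gamma\|u\|\le\|y\|$, so $\gamma\le\gamma^{\rm mix}(\delta)$. ∎

### B. The adjoint supply

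Because of the shifts in (1), each term of the adjoint supply involves only one scheduling sample. Define
$$
W_\gamma(p)=\frac{\gamma^2\alpha(p)\alpha(p)^\top-\beta(p)\beta(p)^\top}{2|b_*|^2}.
$$
We write $q=p-p_0$ and $Q_k=P_k-p_0I$. A matrix polynomial $\Omega(p)=\sum_j\Omega_jq^j$ is evaluated as $\Omega(P_k)=\sum_j\Omega_j\otimes Q_k^j$. By diagonalizing $P_k$, matrix inequalities valid on $\mathbb P$ remain valid at $P_k$.

For $\lambda\in\ell_2(\mathbb Z,\mathbb R^s)$, set $\xi_k=(\lambda_k,\dots,\lambda_{k+n})$ and
$$
J_\gamma=\sum_{k\in\mathbb Z}\xi_k^\top W_\gamma(P_k)\xi_k.
$$
Then
$$
J_\gamma=J_{\gamma_0}+\varepsilon_\gamma\mathsf A,\qquad
\varepsilon_\gamma=\frac{\gamma^2-\gamma_0^2}{2\gamma_0^2},\qquad
\mathsf A=\frac1{|a_*|^2}\sum_k\Big\|\sum_ja_j(P_k)\lambda_{k+j}\Big\|^2. \tag{5}
$$

**Proposition 2 (Adjoint characterization).** Let Assumption 1 hold.

(i) If $J_\gamma\ge0$ for all $\lambda$ and all mixed schedulings on $\mathbb Z$, then $\gamma^{\rm mix}(\delta)\le\gamma$.

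(ii) If $\gamma(\delta)\le\gamma$, then $J_\gamma\ge0$ for all finitely supported scalar $\lambda$ and all admissible $p$.

*Proof.* On $[1,L]$, write (1) as $\mathcal Ay=\mathcal Bu$, where $\mathcal A$ is unit lower triangular. The gain is at most $\gamma$ exactly when $\|\mathcal B^\top\lambda\|\le\gamma\|\mathcal A^\top\lambda\|$ for all $\lambda$. With $\lambda_k=0$ for $k>L$, this reads
$$
\sum_{k=1}^L\xi_k^\top W_\gamma(P_k)\xi_k\ge0.
$$
A time shift and a sufficiently large $L$ give (ii).

For (i), extend each $p^\nu$ constantly in both directions. Extend $\lambda$ to $k\le0$ by solving $\sum_ja_j(P_1)\lambda_{k+j}=0$. Frozen stability makes this extension square summable. All added terms of $J_\gamma$ are nonpositive, so the finite sum is at least $J_\gamma\ge0$. ∎

## IV. Dissipativity under slow scheduling

Assumption 1 holds throughout this section.

### A. The first-order coefficient

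At the peak, define
$$
d=h_p=\operatorname{Re}\left(\frac{a_p}{a}-\frac{b_p}{b}\right),\qquad
r=\left|\frac{a_p}{\bar a}-\frac{b_p}{\bar b}\right|.
$$
If $0<\omega_0<\pi$, also put $\rho=r/(2\sin\omega_0)$. The number $d$ measures the loss of gain from moving away from $p_0$. The number $r$ measures the response to modulation at the frequency $2\omega_0$.

*Case (E).* If $\omega_0\in\{0,\pi\}$, set $\kappa=0$. Otherwise, set
$$
\kappa=\lim_{M\to\infty}\frac{U_M}{M},\qquad
U_M=\max_{\phi,w}\sum_{k=1}^M\big[\rho\cos(2\omega_0k+\phi)(w_k-w_{k-1})-dw_k\big], \tag{6}
$$
where $w_0,\dots,w_M\ge0$ and $|w_k-w_{k-1}|\le1$.

**Lemma 1 (Endpoint coefficient).** In case (E) with $0<\omega_0<\pi$, the limit (6) exists, and every maximizer satisfies $w_k\le1+2\rho/d$. Moreover, $\kappa>0$ if and only if $r>d$. If $r>d$, $\omega_0/\pi$ is irrational and $r|1+2\cos2\omega_0|\le3d$, then
$$
\kappa=\frac1\pi\left(\sqrt{r^2-d^2}-d\arccos\frac dr\right). \tag{7}
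$$

*Proof.* See the Appendix. ∎

*Case (I).* Here $d=0$. At the peak, put
$$
\mu=\frac12\operatorname{Im}\left(\frac{\partial_p(\bar aa_\omega)}{|a_*|^2}-\frac{\partial_p(\bar bb_\omega)}{|b_*|^2}\right),\qquad
\mu_0=\frac12\sqrt{h_{\omega\omega}h_{pp}-h_{\omega p}^2}.
$$
Let $m$ be the point of $[\mu-\mu_0,\mu+\mu_0]$ nearest to zero, and set
$$
\kappa=\frac1{2\pi}\int_0^{2\pi}|m+\rho\cos\theta|\,\mathrm d\theta. \tag{8}
$$
Since $h_{pp}=|a_p/a|^2-|b_p/b|^2>0$, we have $r>0$ and hence $\kappa>0$.

### B. Frozen certificates

Let $\xi^-$ and $\xi^+$ denote the first and last $n$ entries, or blocks, of $\xi$. For symmetric $K\in\mathbb R^{n\times n}$, define the symmetric matrix $\nabla K$ by
$$
\xi^\top(\nabla K)\xi=(\xi^+)^\top K\xi^+-(\xi^-)^\top K\xi^-.
$$
We use two standard facts about real symmetric matrices $\Omega$ of size $n+1$. First, $v^*\Omega v\equiv0$ exactly when $\Omega=\nabla K$ for some $K$, as follows by summing along diagonals. Second, by the Fejér–Riesz theorem, every strictly positive even trigonometric polynomial of degree at most $n$ equals $v^*\Omega v$ for some $\Omega\succ0$.

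Put $v_0=v(\omega_0)$, $\dot v_0=v_\omega(\omega_0)$ and $\mathcal E=\{\operatorname{Re}(\zeta v_0):\zeta\in\mathbb C\}$. Write $\hat\Omega=v_0^*\Omega v_0$ and $\check\Omega=v_0^\top\Omega v_0$, using $v_0^-$ for matrices of size $n$. Then
$$
\operatorname{Re}(\zeta v_0)^\top\Omega\operatorname{Re}(\zeta v_0)=\tfrac12|\zeta|^2\hat\Omega+\tfrac12\operatorname{Re}(\zeta^2\check\Omega). \tag{9}
$$
For $\Omega=\nabla K$, we have $\hat\Omega=0$ and $\check\Omega=(e^{2\mathrm i\omega_0}-1)\check K$.

Expand $W_{\gamma_0}=W_0+qW_1+q^2W_2$. Then $v^*W_{\gamma_0}v=h$, and
$$
\hat W_1=d,\qquad|\check W_1|=r,\qquad\hat W_2=\tfrac12h_{pp},\qquad v_0^*W_1\dot v_0=\tfrac12h_{\omega p}+\mathrm i\mu.
$$

Let $\varpi$ be the minimal real polynomial of $e^{\mathrm i\omega_0}$. By Assumption 1, $h(\omega,p_0)/|\varpi(e^{\mathrm i\omega})|^2$ is a strictly positive trigonometric polynomial of degree at most $n-\deg\varpi$. Represent it by a positive definite matrix, and compose that form with the filter $\xi\mapsto(\sum_j\varpi_j\xi_{k+j})_k$, whose kernel is $\mathcal E$. This gives $K_0$ such that
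$$
\Gamma_0:=W_0-\nabla K_0\succeq0,\qquad\ker\Gamma_0=\mathcal E,\qquad\dot v_0^*\Gamma_0\dot v_0=\tfrac12h_{\omega\omega}.
$$
If $0<\omega_0<\pi$, then $n\ge2$, and $\hat K$ and $\check K$ can be prescribed independently.

We next choose $K_1$ in one of three ways, and write $\Gamma_1=W_1-\nabla K_1$.

**(a)** In case (E) with $\omega_0\in\{0,\pi\}$ or $r<d$, take $K_1=0$. By (9), $\Gamma_1$ is positive definite on $\mathcal E$.

**(b)** In the remaining part of case (E), take $\hat K_1=0$ and $\check K_1=\check W_1/(e^{2\mathrm i\omega_0}-1)$. Then $|\check K_1|=\rho$, and the form $\Gamma_1$ equals $d|\zeta|^2/2$ on $\mathcal E$.

**(c)** In case (I), fix $m'\in\mathbb R$ and put $\sigma=(h_{\omega p}+2\mathrm i(m'-\mu))/h_{\omega\omega}$. Choose $K_1$ with
$$
\Gamma_1v_0=\sigma\Gamma_0\dot v_0,\qquad\hat K_1=m',\qquad|\check K_1|=\rho. \tag{10}
$$

To see that (10) is possible, note that $\chi\mapsto e^{\mathrm i\omega_0}(0,\chi)-(\chi,0)$ maps $\mathbb C^n$ bijectively onto $v_0^\perp$. Since $d=0$, some $\chi$ is mapped to $W_1v_0-\sigma\Gamma_0\dot v_0$. Multiplying this equation by $\dot v_0^*$ gives $-\mathrm i(v_0^-)^*\chi=-\mathrm im'$. Thus $(v_0^-)^*\chi$ is real, which is the condition for a real symmetric solution of $K_1v_0^-=\chi$. Finally, $\check\Gamma_1=\sigma v_0^\top\Gamma_0\dot v_0=0$, so $|\check K_1|=\rho$.

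In (c), let $\Lambda$ be a real matrix with $\Lambda v_0=\sigma\dot v_0$, so that $\Gamma_1=\Gamma_0\Lambda$ on $\mathcal E$. For fixed symmetric $\Omega$ and $\xi=\xi_\parallel+\xi'$ with $\xi_\parallel\in\mathcal E$, completing the square gives
$$
\begin{aligned}
\xi^\top(\Gamma_0+q\Gamma_1+q^2\Omega)\xi={}&\|\Gamma_0^{1/2}(\xi'+q\Lambda\xi_\parallel)\|^2+q^2\xi_\parallel^\top(\Omega-\Lambda^\top\Gamma_0\Lambda)\xi_\parallel\\
&+O\big(|q|(\|\xi'\|^2+q^2\|\xi_\parallel\|^2)\big).
\end{aligned} \tag{11}
$$
Moreover,
$$
v_0^*(W_2-\Lambda^\top\Gamma_0\Lambda)v_0=\frac{2(\mu_0^2-(m'-\mu)^2)}{h_{\omega\omega}}. \tag{12}
$$

**Lemma 2 (Frozen certificate).** Let $l=1$ in (a) and (b). In (c), let $l=2$ and $|m'-\mu|<\mu_0$. There is a symmetric matrix polynomial $K(p)=K_0+qK_1+O(q^2)$ such that
$$
\Gamma(p):=W_{\gamma_0}(p)-\nabla K(p)\succeq c(\Gamma_0+q^lI)\quad\text{on }\mathbb P. \tag{13}
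$$

*Proof.* We first work near $q=0$, with $\xi=\xi_\parallel+\xi'$ and $\xi'\perp\mathcal E$. In (a) and (b),
$$
\xi^\top\Gamma\xi\ge c\|\xi'\|^2+q\big(c\|\xi_\parallel\|^2-C\|\xi'\|\|\xi\|\big)-Cq^2\|\xi\|^2,
$$
which implies (13) for small $q\ge0$.

In (c), choose the coefficient $K_2$ of $q^2$ so that $v_0^\top(W_2-\nabla K_2-\Lambda^\top\Gamma_0\Lambda)v_0=0$. By (9) and (12), this matrix is positive definite on $\mathcal E$. The first line of (11) is then a positive definite form in $(\xi',q\xi_\parallel)$, and (13) follows for small $|q|$.

For $p\ne p_0$, we have $h(\cdot,p)>0$, so some constant $K$ makes $\Gamma\succ0$ near $p$. A partition of unity joins these choices without changing $K$ near $p_0$. This gives (13) with $K=K_0+qK_1+q^2\tilde K(p)$ and continuous $\tilde K$. A sufficiently accurate uniform polynomial approximation of $\tilde K$ preserves (13) with a smaller $c$. ∎

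We now insert a mixed scheduling. Since $\xi_{k-1}^+=\xi_k^-$,
$$
J_{\gamma_0}=\sum_k\xi_k^\top\Gamma(P_k)\xi_k-\sum_k(\xi_k^-)^\top\big(K(P_k)-K(P_{k-1})\big)\xi_k^-. \tag{14}
$$
Put $\Delta_k=P_k-P_{k-1}$, so that $\|\Delta_k\|\le\delta$, and define
$$
\mathsf N=\sum_k\|\lambda_k\|^2,\qquad \mathsf R=\sum_k\xi_k^\top(\Gamma_0\otimes I)\xi_k,
$$
$$
\mathsf V=\sum_k\xi_k^\top(I\otimes Q_k^l)\xi_k,\qquad \mathsf D=\sum_k\|(I\otimes\Delta_k)\xi_k^-\|^2.
$$
For $j\ge2$, expand
$$
Q_k^j-Q_{k-1}^j=\sum_{j'=0}^{j-1}Q_k^{j'}\Delta_kQ_{k-1}^{j-1-j'}.
$$
Each term has a factor $Q$ on at least one side of $\Delta_k$. Also, $Q_k^2\preceq CQ_k^l$, and $\xi_k^-$ is part of both $\xi_k$ and $\xi_{k-1}$. By Cauchy–Schwarz, the two-sided terms contribute at most $C\delta\mathsf V$ to (14), and the one-sided terms at most $C\sqrt{\mathsf{DV}}$. Therefore
$$
J_{\gamma_0}\ge\sum_k\xi_k^\top\Gamma(P_k)\xi_k-\sum_k(\xi_k^-)^\top(K_1\otimes\Delta_k)\xi_k^--C\sqrt{\mathsf{DV}}-C\delta\mathsf V. \tag{15}
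$$

### C. When slow scheduling costs nothing

**Theorem 1 (Lossless regime).** Let Assumption 1 hold in case (E), with $\omega_0\in\{0,\pi\}$ or $r<d$. There is $\delta_0>0$ such that
$$
\gamma(\delta)=\gamma^{\rm CH}(\delta)=\gamma_0\qquad\text{for }0\le\delta\le\delta_0.
$$

*Proof.* For real numbers $t_\nu$,
$$
\sum_\nu\begin{bmatrix}1&t_\nu\\t_\nu&t_\nu^2\end{bmatrix}\otimes E_\nu\succeq0.
$$
Take $t_\nu=p_k^\nu-p_{k-1}^\nu$. A Schur complement and $p^\nu\ge p_0$ give
$$
\Delta_k^2\preceq\sum_\nu t_\nu^2E_\nu\preceq\delta(Q_k+Q_{k-1}).
$$
Hence $\mathsf D\le2\delta\mathsf V$. With choice (a), (13) and (15) yield
$$
J_{\gamma_0}\ge c(\mathsf R+\mathsf V)-C\sqrt\delta\,\mathsf V\ge0
$$
for small $\delta$. Propositions 1 and 2 and (3) finish the proof. ∎

### D. First-order exactness

**Theorem 2 (Cost of slow scheduling).** Let Assumption 1 hold, and let $\kappa$ be as in Section IV-A. As $\delta\downarrow0$,
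$$
\gamma(\delta)=\gamma_0\big(1+\kappa\delta+o(\delta)\big),\qquad
\gamma^{\rm CH}(\delta)=\gamma_0\big(1+\kappa\delta+o(\delta)\big).
$$

*Proof.* Theorem 1 covers the systems in (a), so we use (b) or (c). By (3) and Proposition 1, it suffices to bound $\gamma^{\rm mix}$ from above and $\gamma$ from below.

*Step 1: Reduction to scalar scheduling.* Fix $\eta\in(0,1/2)$. In Steps 1–3, constants may depend on $\eta$.

In (c), take $|m'-m|\le\eta$ with $|m'-\mu|<\mu_0$, and set $\Theta=0$ and $\psi=0$. In (b), let $\Theta\succeq0$ agree with $\Gamma_1$ as a form on $\mathcal E$, and put $\psi(q)=q_\eta q/(q_\eta+q)$. For sufficiently small $q_\eta>0$,
$$
\Gamma(p)\succeq(1-\eta)\psi(q)\Theta+c(\Gamma_0+q^lI). \tag{16}
$$
Indeed, $\psi\le q$, and $\Gamma_1-(1-\eta)\Theta$ is positive definite on $\mathcal E$. The local argument of Lemma 2 thus gives (16) on a neighborhood of zero that is independent of $q_\eta$. Outside it, $\Gamma$ is uniformly positive definite and $\psi\le q_\eta$.

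Since $\mathsf D\le n\delta^2\mathsf N$, (15) and (16) give, for small $\delta$,
$$
J_{\gamma_0}\ge c(\mathsf R+\mathsf V)+\Phi(\lambda,P)-C\delta^2\mathsf N, \tag{17}
$$
where
$$
\Phi(\lambda,P)=\sum_k\big[(1-\eta)\xi_k^\top(\Theta\otimes\psi(Q_k))\xi_k-(\xi_k^-)^\top(K_1\otimes\Delta_k)\xi_k^-\big].
$$
For $t_\nu>0$, a Schur complement in $\sum_\nu\left[\begin{smallmatrix}t_\nu&1\\1&1/t_\nu\end{smallmatrix}\right]\otimes E_\nu\succeq0$ shows that $(\sum_\nu t_\nu E_\nu)^{-1}\preceq\sum_\nu t_\nu^{-1}E_\nu$. In (b), $\psi(q)=q_\eta-q_\eta^2/(q_\eta+q)$, and hence
$$
\psi(Q_k)\succeq\sum_\nu\psi(p_k^\nu-p_0)E_\nu.
$$
By splitting the matrices in (4), we may take $E_\nu=e_\nu e_\nu^\top$. For the scalar sequences $\lambda^\nu_k=e_\nu^\top\lambda_k$, it follows that
$$
\Phi(\lambda,P)\ge\sum_\nu\Phi(\lambda^\nu,p^\nu).
$$
Both $\mathsf N$ and $\mathsf R$ are the sums of their scalar counterparts. It therefore suffices to prove the following estimate for $s=1$:
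$$
\Phi\ge-\delta\kappa_\eta\mathsf N-C\delta\mathsf R,\qquad\kappa_\eta=\kappa+2(\rho+1)\eta. \tag{18}
$$

*Step 2: Averaging.* Consider a window $j<k\le j+M$, and put
$$
w_k=\Big(p_k-\min_{j\le k'\le j+M}p_{k'}\Big)\Big/\delta\in[0,M].
$$
In (b), we have $\psi(q_k)\ge\psi(\delta w_k)\ge(1-\eta)\delta w_k$ once $\delta M\le\eta q_\eta$. In both cases, the window thus contributes at least $\delta\Phi_w$ to $\Phi$, where
$$
\Phi_w=\sum_{k=j+1}^{j+M}\big[(1-\eta)^2w_k\xi_k^\top\Theta\xi_k-(w_k-w_{k-1})(\xi_k^-)^\top K_1\xi_k^-\big].
$$
Evaluate this form on $\lambda_k=\operatorname{Re}(\zeta e^{\mathrm i\omega_0k})$. In (b), (6) and (9) give
$$
-\Phi_w\le\tfrac12|\zeta|^2(U_M+2\eta\rho M).
$$
In (c), (9) gives
$$
-\Phi_w\le\tfrac12|\zeta|^2\sum_k|m'+\rho\cos(2\omega_0k+\phi)|
$$
for some $\phi$. Equidistribution bounds the last sum by $M(\kappa+\eta+o(1))$, uniformly in $\phi$.

On the window, $\sum_k\lambda_k^2=\frac12|\zeta|^2(M+O(1))$. We can therefore fix $M$ so that $\Phi_w+\kappa_\eta\sum_k\lambda_k^2$ is positive definite on these sinusoids, uniformly in $w$. The sinusoids are exactly the kernel of the positive semidefinite form $\sum_k\xi_k^\top\Gamma_0\xi_k$ in the variables $\lambda_{j+1},\dots,\lambda_{j+M+n}$. Since the forms $\Phi_w$ are uniformly bounded, one constant $C$ gives
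$$
\Phi_w+\sum_{k=j+1}^{j+M}\big(\kappa_\eta\lambda_k^2+C\xi_k^\top\Gamma_0\xi_k\big)\ge0
$$
for all $w$, $j$ and $\lambda$. Summing over $j\in\mathbb Z$ and dividing by $M$ proves (18).

*Step 3: Upper bound.* By compactness, $|a(\omega,p_0)|^2/|a_*|^2+Ch(\omega,p_0)\ge1-\eta$ for all $\omega$. Young's inequality and Parseval's identity then give
$$
\mathsf A\ge(1-2\eta)\mathsf N-C(\mathsf R+\mathsf V).
$$
Let $\kappa'>\kappa$ and $\gamma=\gamma_0(1+\kappa'\delta)$, so that $\varepsilon_\gamma\ge\kappa'\delta$. By (5), (17) and (18),
$$
J_\gamma\ge(c-C\delta)(\mathsf R+\mathsf V)+\delta\big((1-2\eta)\kappa'-\kappa_\eta-C\delta\big)\mathsf N.
$$
This is nonnegative if first $\eta$ and then $\delta$ are small enough. Proposition 2(i) gives $\gamma^{\rm mix}(\delta)\le\gamma_0(1+\kappa'\delta)$.

*Step 4: Lower bound in case (E).* By Proposition 2(ii), $\varepsilon_{\gamma(\delta)}\ge-J_{\gamma_0}/\mathsf A$ for every nonzero finitely supported scalar $\lambda$ and admissible $p$. Identity (14) holds for any $K$. For $K=K_0+qK_1$, it reads
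$$
J_{\gamma_0}=\sum_k\xi_k^\top(\Gamma_0+q_k\Gamma_1+q_k^2W_2)\xi_k-\sum_k(q_k-q_{k-1})(\xi_k^-)^\top K_1\xi_k^-. \tag{19}
$$

Let $M=\lceil1/\delta\rceil$, and take a maximizer $(\phi,w)$ of (6). By Lemma 1, $w$ is bounded independently of $M$. Extend it to reach zero in a bounded number of steps on each side, keeping $|w_k-w_{k-1}|\le1$. Then $q=\delta w$ is admissible for small $\delta$.

Take $\lambda_k=z_k\cos(\omega_0k+\vartheta)$, where $2\vartheta+\arg\check K_1=\phi$. Let $z_k=1$ on $[0,M]$ and within distance $n+1$ of the support of $w$. On each side, let it decrease linearly to zero over $\lceil\sqrt M\rceil$ steps.

On the two ramps, $\xi_k$ lies within $O(M^{-1/2})$ of $\mathcal E$. Hence $\mathsf R=O(M^{-1/2})$, and (19) gives
$$
J_{\gamma_0}=-\tfrac12\delta U_M+o(1),\qquad\mathsf A=\tfrac12M(1+o(1)).
$$
Thus $\varepsilon_{\gamma(\delta)}\ge\delta(\kappa+o(1))$.

*Step 5: Lower bound in case (I).* Use (19) with $m'=m$. Let $S(\theta)=\operatorname{sign}(m+\rho\cos\theta)$. Its mean $\bar S$ has the sign of $m$. The function
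$$
z_*(t)=\exp(-\mathrm i\sigma\bar St^2/2)
$$
solves $-\mathrm iz_*'+\sigma\bar Stz_*=0$. If $m=0$, then $z_*=1$. If $m\ne0$, then $(m-\mu)\bar S<0$, so $|z_*|$ is a decaying Gaussian.

Let $z(t)=\Upsilon(t/T)z_*(t)$, where $\Upsilon\ge0$ is smooth, supported in $[-1,1]$, and equal to one near zero. In both cases, large $T$ gives
$$
\int|{-\mathrm iz'}+\sigma\bar Stz|^2\le\eta\int|z|^2. \tag{20}
$$
With $t_k=k\sqrt\delta$, define
$$
\lambda_k=\operatorname{Re}\big(z(t_k)e^{\mathrm i\omega_0k}\big),\qquad
\theta_k=2\omega_0k-\bar St_k^2\operatorname{Re}\sigma+\arg\check K_1.
$$
Let $q_0=0$, and let $q_k-q_{k-1}=\delta S(\theta_k)$ for $|t_k|\le T+1$, with zero increments elsewhere. Since $q=O(\sqrt\delta)$, this scheduling is admissible for small $\delta$.

For continuous $g$ on a compact interval and Riemann integrable $2\pi$-periodic $f$ with mean $\bar f$,
$$
\sqrt\delta\sum_kg(t_k)f(\theta_k)\longrightarrow\bar f\int g. \tag{21}
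$$
For $f=e^{\mathrm ij\theta}$ with $j\ne0$ and smooth $g$, this follows by summation by parts, because $e^{2\mathrm ij\omega_0}\ne1$. Constant $f$ gives a Riemann sum, and approximation gives the general case. In particular, $q_k=\sqrt\delta(\bar St_k+o(1))$. This holds uniformly on $|t_k|\le T+1$, because $q_k/\sqrt\delta$ is 1-Lipschitz in $t_k$.

Now apply (11) with $\Omega=W_2$ and
$$
\xi_\parallel=\operatorname{Re}(e^{\mathrm i\omega_0k}zv_0),\qquad
\xi'=\sqrt\delta\operatorname{Re}(-\mathrm ie^{\mathrm i\omega_0k}z'\dot v_0)+O(\delta).
$$
The second term of (11) sums to $o(\sqrt\delta)$. For $m=0$, this holds because $q=o(\sqrt\delta)$. For $m\ne0$, its mean part vanishes by (12), and its oscillating part averages out by (21). Applying (21) to the remaining terms of (19) gives
$$
\frac{J_{\gamma_0}}{\sqrt\delta}\to\frac{h_{\omega\omega}}4\int|{-\mathrm iz'}+\sigma\bar Stz|^2-\frac\kappa2\int|z|^2,\qquad
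\sqrt\delta\,\mathsf A\to\frac12\int|z|^2.
$$
By (20), $\liminf\varepsilon_{\gamma(\delta)}/\delta\ge\kappa-\eta h_{\omega\omega}/2$. Letting $\eta\downarrow0$ completes the proof. ∎

The condition of Theorem 1 is therefore sharp under Assumption 1, apart from the borderline case $r=d$ with $0<\omega_0<\pi$. There we obtain only $\gamma(\delta)=\gamma_0+o(\delta)$.

*Remark 1 (Worst-case scheduling).* The sequences in Steps 4 and 5 oscillate at twice the peak frequency, as in classical parametric resonance. If $m\ne0$, they also drift through $p_0$. The threshold $|\mu|=\mu_0$ for this drift is the harmonic-oscillator balance familiar from Melin's inequality [14]. That inequality concerns a fixed smooth symbol and does not account for the resonant term $\rho$.

*Remark 2 (Role of the horizon).* The upper estimates for $\gamma_L^{\rm CH}$ are uniform in $L$ and in the data. The matching lower estimate concerns the supremum over $L$. A single finite horizon need not bound the infinite-horizon gain.

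## V. Comparison with quadratic storage functions

System (1) has the observer-form realization [15] defined by
$$
\begin{bmatrix}0\\x_{k+1}\end{bmatrix}-\begin{bmatrix}x_k\\0\end{bmatrix}=\beta(p_k)u_k-\alpha(p_k)y_k. \tag{22}
$$
Let $\gamma^{\rm QS}(\delta)$ be the infimum of all $\gamma>0$ for which some function $Y(p)\succ0$ satisfies
$$
x_{k+1}^\top Y(p_{k+1})x_{k+1}-x_k^\top Y(p_k)x_k\le\gamma^2u_k^2-y_k^2
$$
for all states, inputs and admissible pairs $(p_k,p_{k+1})$. The function $Y$ may be discontinuous and may depend on $\delta$.

**Theorem 3 (Cost of quadratic storage).** Let Assumption 1 hold with $0<\omega_0<\pi$. Then
$$
\liminf_{\delta\downarrow0}\frac{\gamma^{\rm QS}(\delta)-\gamma_0}{\gamma_0\delta}\ge
\begin{cases}\dfrac{r-d}{2(1+|\cos\omega_0|)}&\text{in case (E)},\\[2mm]\rho&\text{in case (I)}.\end{cases}
$$

*Proof.* For an admissible pair $(p,p')$, the storage inequality says that $(Y(p)^{1/2}x,\gamma u)\mapsto(Y(p')^{1/2}x_+,y)$ is a contraction. By (22), its transpose maps
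$$
(Y(p')^{-1/2}\xi^+,\alpha^\top\xi)\quad\text{to}\quad(Y(p)^{-1/2}\xi^-,\beta^\top\xi/\gamma).
$$
With $K=\gamma^2Y^{-1}/(2|b_*|^2)$, it follows that
$$
\xi^\top W_\gamma(p)\xi+(\xi^+)^\top K(p')\xi^+-(\xi^-)^\top K(p)\xi^-\ge0.
$$
Let a superscript $j$ denote evaluation at $p_0+j\delta$. Restricting to $\mathcal E$ and using (9), we obtain, for $|j-k|\le1$,
$$
|e_{jk}|\le\hat W_\gamma^j+\hat K^k-\hat K^j,\qquad
e_{jk}:=\check W_\gamma^j+e^{2\mathrm i\omega_0}\check K^k-\check K^j. \tag{23}
$$
It suffices to consider feasible values with $\varepsilon_\gamma=O(\delta)$. For bounded $j$,
$$
\hat W_\gamma^j=\varepsilon_\gamma+jd\delta+O(\delta^2),\qquad
\check W_\gamma^j=\check W_\gamma^0+j\delta\check W_1+O(\delta^2).
$$

In case (E), (23) gives $|e_{00}|\le\varepsilon_\gamma$ and $|e_{01}|+|e_{10}|\le2\varepsilon_\gamma+d\delta+O(\delta^2)$. Moreover,
$$
e^{-2\mathrm i\omega_0}e_{01}+e_{10}-(1+e^{-2\mathrm i\omega_0})e_{00}=\delta\check W_1+O(\delta^2).
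$$
Hence $(r-d)\delta\le2(1+|\cos\omega_0|)\varepsilon_\gamma+O(\delta^2)$.

In case (I), fix $M$ and add (23) over all ordered pairs of neighbors in $\{0,\dots,M+1\}$. The terms $\hat K$ cancel. Since $|e_{j,j+1}|+|e_{j,j-1}|\ge|\check K^{j+1}-\check K^{j-1}|$,
$$
(2M+2)\varepsilon_\gamma\ge|\check K^{M+1}+\check K^M-\check K^1-\check K^0|-O(\delta^2).
$$
By (23) with $j=k$, each $\check K^j$ lies within $\varepsilon_\gamma/(2\sin\omega_0)+O(\delta^2)$ of $\check W_\gamma^j/(1-e^{2\mathrm i\omega_0})$. Therefore
$$
(2M+2+2/\sin\omega_0)\varepsilon_\gamma\ge2M\rho\delta-O(\delta^2).
$$
Let $\delta\downarrow0$ and then $M\to\infty$. ∎

*Remark 3 (The factor $\pi/2$).* In case (I) with $m=0$, we have $\kappa=2\rho/\pi$. Quadratic storage then overestimates the derivative by a factor of at least $\pi/2$. This is the rank-two constant in the matrix cube theorem of Ben-Tal and Nemirovski [16], [12], and it comes from the same angular average.

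## VI. Examples

### A. Example I: The different regimes

With $z=e^{\mathrm i\omega}$, let
$$
a=1+p\,a_p,\qquad b=2+z-z^2+p\,b_p.
$$
At $p=0$, we have $|b|^2=10+2\cos\omega-8\cos^2\omega$. Its peak is nondegenerate and satisfies $\cos\omega_0=1/8$, so $\omega_0/\pi$ is irrational.

Real combinations of $z,\dots,z^4$ can take any complex value and derivative at $\omega_0$. We use them for $a_p$ and $b_p$. Each choice below satisfies Assumption 1 on a sufficiently short interval, $[0,\bar p]$ in the first two cases and $[-\bar p,\bar p]$ in the third.

1. Since $b_*\notin\mathbb R$, we can arrange $a_p=b_p/\bar b_*$ and $d>0$ at the peak. Then $r=0$, and Theorem 1 applies.

2. Take $a_p=0$, and $b_p/b_*=-1+\mathrm i\epsilon$ at the peak, with $0<\epsilon\le1$. Then $d=1$ and $r=\sqrt{1+\epsilon^2}$. Formula (7) applies and gives
$$
\kappa=(\epsilon-\arctan\epsilon)/\pi\sim\epsilon^3/(3\pi).
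$$
The bound in Theorem 3 is $\frac49(r-1)\sim\frac29\epsilon^2$. Its ratio to $\kappa$ tends to infinity as $\epsilon\downarrow0$.

3. Take $b_p=0$, and $a_p=\mathrm i$ and $a_{p\omega}=2\mathrm i\mu$ at the peak. This gives case (I) with any prescribed $\mu$ and fixed $\mu_0$. Thus both $m=0$ and $m\ne0$ occur.

### B. Example II: The rate-bounded system of [1]

The system in [1, Sec. VI-B] has $\mathbb P=[-0.2,0.2]$ and
$$
\alpha(p)=(1,\ -0.00569+0.1137p,\ 0.0706-0.0210p)^\top,
$$
$$
\beta(p)=(0,\ 1.3735+0.1254p,\ -0.2941+0.6617p)^\top.
$$
It is frozen-stable because $|a_1|+|a_2|<1$. The numbers below are rounded.

At $p=-0.2$, with $t=\cos\omega$,
$$
|b/a|^2=\frac{2.0001-1.1500t}{0.8568-0.0611t+0.2992t^2}.
$$
This has a single nondegenerate maximum at $t=-0.6131$, where $|b/a|=1.6392$. At $p=0.2$, the corresponding $h$ is a positive multiple of $0.361+0.550t+0.714t^2>0$. Also, $h$ is concave in $p$, because $1.64|a_p|<0.23<0.53<|b_p|$. The maximum is therefore the unique global peak, and case (E) holds with
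$$
\gamma_0=1.6392,\qquad d=0.1575,\qquad r=0.4266.
$$

The number $2\cos\omega_0$ has degree at most two over $\mathbb Q$. If $\omega_0/\pi$ were rational, its modulus would be one of $0,1,2,\sqrt2,\sqrt3,(\sqrt5\pm1)/2$, which it is not. Since $r|1+2\cos2\omega_0|=0.215<3d$, formula (7) gives $\kappa=0.0664$.

| Quantity | Increase per unit of $\delta$ as $\delta\downarrow0$ |
|---|---|
| True gain | $0.109$ |
| Constant-multiplier test, over all horizons | $0.109$ |
| Best quadratic storage $x^\top Y(p)x$ | at least $0.136$ |

At $\delta=0.1$, the linear approximation of the true gain is $1.650$, while [1] reports a model-based bound of $1.667$. The value $1.650$ is an extrapolation, since we do not quantify the remainder.

## VII. Conclusions and future work

For shifted-affine SISO systems with one parameter and a regular peak, we determined the first-order effect of a rate bound on the $\ell_2$-gain. Taken over all horizons, the constant-multiplier test of [1] has the correct derivative, and it is exact for small rates under the condition of Theorem 1. Quadratic storage functions of the current parameter can have a much larger derivative.

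We have not treated interior peaks at rational multiples of $\pi$, multiple or degenerate peaks, several scheduling variables, or multivariable systems. Explicit bounds on the remainder and on $\delta_0$ also remain open.

## Appendix: Proof of Lemma 1

Subtracting a positive minimum from $w$ increases the objective in (6). The maximum is therefore attained, and every maximizer has $\min w=0$. Splitting the horizon gives $0\le U_{M+M'}\le U_M+U_{M'}$, so the limit exists.

Let $\mathcal I$ be a maximal run of positive entries of a maximizer. Lowering these entries by a small $\epsilon$ preserves feasibility. It changes the objective by at least $\epsilon(d(|\mathcal I|-1)-2\rho)$. Hence $|\mathcal I|\le1+2\rho/d$. The run is adjacent to a zero, so $w_k\le|\mathcal I|$ on it.

For bounded $w$, summation by parts turns the objective into
$$
-\sum_{k=1}^Mf_kw_k+O(1),\qquad f_k=d+r\cos(2\omega_0k+\phi').
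$$
If $r\le d$, then $f_k\ge0$ and $\kappa=0$. If $r>d$, take $w_k=1$ where $f_k<0$ and $w_k=0$ elsewhere. Averaging over $\phi'$ shows that $\kappa$ is at least the right-hand side of (7), which is positive.

Finally, suppose that $r|1+2\cos2\omega_0|\le3d$. Then $f_{k-1}+f_k+f_{k+1}\ge0$ for all $k$. We charge the deficit $|f_k|$ of each negative entry to its nonnegative neighbors, without exceeding their values. A nonnegative entry between two negative entries can cover both deficits. Every remaining deficit can be covered by its nonnegative neighbors, which serve no other negative entry.

Each unit charged from $k$ to $k\pm1$ contributes $w_k-w_{k\pm1}\le1$ to $-\sum_kf_kw_k$. Unused positive amounts contribute at most zero. Hence
$$
U_M\le\max_{\phi'}\sum_{k=1}^M\max\{-f_k,0\}+O(1).
$$
For irrational $\omega_0/\pi$, equidistribution, which is uniform in $\phi'$, gives (7). ∎

## References

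[1] C. Verhoek, J. Berberich, S. Haesaert, F. Allgöwer, and R. Tóth, "Data-driven dissipativity analysis of linear parameter-varying systems," arXiv:2303.10031, 2023.

[2] A. Romer, J. Berberich, J. Köhler, and F. Allgöwer, "One-shot verification of dissipativity properties from input-output data," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[3] C. A. Desoer, "Slowly varying discrete system $x_{i+1}=A_ix_i$," *Electron. Lett.*, vol. 6, 1970.

[4] G. Zames and L. Y. Wang, "Local-global double algebras for slow $H^\infty$ adaptation: Part I," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[5] M. Dahleh and M. A. Dahleh, "On slowly time-varying systems," *Automatica*, vol. 27, 1991.

[6] J. S. Shamma and M. Athans, "Guaranteed properties of gain scheduled control for linear parameter-varying plants," *Automatica*, vol. 27, 1991.

[7] A. Ilchmann and I. M. Y. Mareels, "On stability radii of slowly time-varying systems," in *Advances in Mathematical Systems Theory*, Birkhäuser, 2001.

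[8] F. Wu, X. H. Yang, A. Packard, and G. Becker, "Induced $L_2$-norm control for LPV systems with bounded parameter variation rates," *Int. J. Robust Nonlinear Control*, vol. 6, 1996.

[9] T. Peni and P. J. Seiler, "Computation of lower bounds for the induced $L_2$ norm of LPV systems," *Int. J. Robust Nonlinear Control*, vol. 26, 2016; arXiv:1408.6809.

[10] G. Meinsma, Y. Shrivastava, and M. Fu, "A dual formulation of mixed $\mu$ and on the losslessness of $(D,G)$ scaling," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[11] K. Poolla and A. Tikku, "Robust performance against time-varying structured perturbations," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[12] J. W. Helton, I. Klep, S. McCullough, and M. Schweighofer, "Dilations, linear matrix inequalities, the matrix cube problem and beta distributions," *Mem. Amer. Math. Soc.*, vol. 257, 2019; arXiv:1412.1481.

[13] K. R. Davidson, A. Dor-On, O. M. Shalit, and B. Solel, "Dilations, inclusions of matrix convex sets, and completely positive maps," *Int. Math. Res. Not.*, 2017.

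[14] A. Melin, "Lower bounds for pseudo-differential operators," *Ark. Mat.*, vol. 9, 1971.

[15] R. Tóth, H. S. Abbas, and H. Werner, "On the state-space realization of LPV input-output models: Practical approaches," *IEEE Trans. Control Syst. Technol.*, vol. 20, 2012.

[16] A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.*, vol. 12, 2002.
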